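\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Keep the Sample or Enlarge It: The Optimal Cost of AN-SPS Type Sampling and a Threshold at H\"older Exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sample size method AN-SPS either keeps its current sample or replaces it by a strictly larger one, which may be entirely new. We determine the best computational cost attainable by any randomized first-order method that samples in this way. The problems are expectations of convex Lipschitz functions on the unit ball with $\nu$-H\"older gradients, where $\nu\in[0,1]$ and $\nu=0$ is the nonsmooth case. If each enlargement multiplies the sample size by at least $r\in[1,2]$, the number of function and subgradient evaluations needed for expected accuracy $\eps$, in the worst case over all dimensions, is
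$$\Theta\Big(\eps^{-2}+\eps^{-2/(1+3\nu)}\big(\eps^{-1}+(r-1)\eps^{-2}\big)\Big)$$
with absolute constants. For nonsmooth problems this is $\eps^{-4}$ under a fixed growth factor $r>1$ and $\eps^{-3}$ under the slowest growth. The order $\eps^{-2}$ of stochastic approximation can be reached if and only if $\nu\ge 1/3$. We also show that, for nonsmooth problems, returning to smaller samples does not lower the cost when the subgradient of the sample average is chosen adversarially. This last result holds for linear-span methods with exact subgradients, and for all randomized methods if an arbitrarily small subgradient error is allowed.
\end{abstract}

\section{Introduction}\label{sec1}

{\bf The problem.} We study the cost of solving
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E(\tilde f(x,\xi))
\end{equation}
through Sample Average Approximation (SAA) functions
$$f_{\cN}(x)=\frac{1}{|\cN|}\sum_{i\in\cN}\tilde f(x,\xi_i).$$
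Here $\Omega$ is the closed unit ball of $\R^n$, the realizations $\xi_1,\xi_2,\ldots$ are i.i.d., and $\tilde f(\cdot,\xi)$ is convex and Lipschitz continuous. Its regularity is measured by the H\"older exponent $\nu\in[0,1]$ of the gradient, and $\nu=0$ imposes no differentiability. Evaluating $f_\cN$ and a subgradient at one point costs $|\cN|$.

{\bf Variable sample size schemes.} Krklec Jerinki\'c and Ostoji\'c \cite{ansps}, continuing \cite{sps}, proposed the adaptive sample size spectral projected subgradient method AN-SPS. Its Step S5 has two outcomes. Either the sample stays exactly as it is, or it is replaced by a strictly larger one, which need not contain the old one. In the implementation the samples are cumulative and the size grows by a factor of at least $r=1.1$. The paper proves almost sure convergence under a summability condition on the SAA errors, and a conditional bound on the number of iterations for finite sums. It points to the freedom in the sampling strategy as a way to reduce the computational cost, and notes that $r$ trades iterations against work per iteration. We determine how much can be gained, even if the search direction, the line search and the test that triggers an enlargement are all redesigned.

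The work of particular growing sample methods for smooth problems is bounded in \cite{byrd,mokhtari}. Royset and Szechtman \cite{royset} divide a budget optimally between the sample size and the iterations of a solver with a given rate. Pasupathy et al.\ \cite{pasupathy} relate the growth of the sample to the efficiency of a given recursion. These results concern a prescribed solver or recursion, while our question concerns all of them.

{\bf Lower bounds.} Classical theory shows that accuracy $\eps$ requires an order of $\eps^{-2}$ realizations and, in high dimension, an order of
$$T_\nu(\eps)=\eps^{-2/(1+3\nu)}$$
oracle calls \cite{NY,guzman}. Together these give only the cost bound $\eps^{-2}$, since most calls might be made on very small samples. The closest result to ours is due to Amir, Carmon, Koren and Livni \cite{amir}. They prove that a method confined to one fixed SAA function needs an order of $\eps^{-4}$ calls in the nonsmooth case. That bound does not apply once the sample can change. We construct a problem on which an order of $T_\nu(\eps)$ calls must be made \emph{after} an order of $\eps^{-2}$ realizations have been used. By then the sample is necessarily large.

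{\bf Reusing a sample.} Accelerated stochastic approximation \cite{lan} draws a new sample for every call. If the sizes must increase, $T_\nu(\eps)$ such calls cost at least $T_\nu(\eps)^2/2$, which turns out to be suboptimal for $\nu<1/3$. An optimal method must therefore reuse each sample many times, and its iterates then depend on that sample. Reuse has been analyzed through minibatch proximal steps with accurately solved subproblems \cite{wang}, and through data echoing \cite{agarwal}, where acceleration is proved for quadratics. Our budget allows only rough solutions of the subproblems. We measure progress at their exact solutions, which are stable but never computed, and include the distance to the computed points in the potential function.

{\bf Contributions.} All bounds are worst-case bounds over all dimensions, in the oracle model of Section \ref{sec2}.
\begin{itemize}
\item[i)] We find the optimal cost under the sampling rule of AN-SPS, up to absolute constants, for every $\nu\in[0,1]$ and every growth factor $r\in[1,2]$ (Theorem \ref{main}). The main cases are as follows.
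\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l c c c||}
\hline
Sampling & $\nu=0$ & $0<\nu<1/3$ & $1/3\le\nu\le1$\\
\hline\hline
any strict enlargement & $\eps^{-3}$ & $\eps^{-1}T_\nu(\eps)$ & $\eps^{-2}$\\
\hline
fixed $r>1$, or cumulative & $\eps^{-4}$ & $\eps^{-2}T_\nu(\eps)$ & $\eps^{-2}T_\nu(\eps)$\\
\hline
\end{tabular}
\end{center}
\item[ii)] The lower bound holds for all adaptive randomized methods with exact gradients. The hard problem is differentiable, has additive noise, and has dimension polynomial in $1/\eps$ (Proposition \ref{late}).
\item[iii)] We give a method that attains the bound without logarithmic factors, given $\eps$ and $\nu$ (Proposition \ref{upper}).
\item[iv)] For $\nu=0$ and an adversarial choice of the SAA subgradient, the same orders hold even if earlier or smaller samples may be used again (Theorem \ref{recall}). This result uses exponential dimension, and requires either a linear-span method or an arbitrarily small subgradient error.
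\end{itemize}

{\bf Paper organization.} Section \ref{sec2} describes the class of methods and an optimal member of it. Section \ref{sec3} states the main theorem and proves the upper bound. The lower bounds are proved in Section \ref{sec4}, and conclusions follow in Section \ref{sec5}. Three auxiliary lemmas based on known techniques are proved in the Appendix (Section \ref{sec6}).

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the projection onto $\Omega$. A solution of \eqref{prob} is denoted by $x^*$, and $f^*=f(x^*)$. A sample is a finite nonempty set of indices, and realizations are numbered in the order of their first use. A sample is \emph{fresh} if none of its indices has been used before.

\section{The Method}\label{sec2}

We first specify the competing methods. At its $k$-th \emph{call}, a method chooses a point of $\R^n$ and a sample $\cN_k$ of size $N_k$. It receives the value and one subgradient of $f_{\cN_k}$ at that point. As in Step S1 of AN-SPS, the subgradient is arbitrary, except that its choice may not depend on realizations not yet drawn. Eventually the method returns a point $\hat x\in\Omega$, and its \emph{cost} is $\sum_kN_k$. All its decisions may depend measurably on earlier answers and on internal randomness.

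For $r\in[1,2]$, the sampling rule is
\begin{equation}\label{rule}
\cN_{k+1}=\cN_k\qquad\text{or}\qquad \big(N_{k+1}>N_k\ \text{ and }\ N_{k+1}\ge rN_k\big).
\end{equation}
The case $r=1$ covers every strategy permitted by Step S5 of AN-SPS. The sampling is \emph{cumulative} if $\cN_k=\{1,\ldots,N_k\}$ for all $k$.

On a fixed sample we use the following version of Nesterov's fast gradient method for H\"older problems \cite{universal}. The function $\Psi$ is a nonnegative combination of squared distances to given points, so every minimization below is one projection.

\medskip
\noindent{\bf Procedure AG$(\cN,\Psi,y,\Lambda,\delta)$.} Given $y\in\R^n$ and $\Lambda,\delta>0$, set
\begin{equation}\label{tdef}
t=\Big\lceil\big(256\,\Lambda^{1+\nu}\delta^{\nu-1}\big)^{1/(1+3\nu)}\Big\rceil,\qquad \alpha_i=\frac{2\Lambda i}{t(t+1)},
\end{equation}
$\psi_0=\frac12\|\cdot-y\|^2$ and $v_0=w_0=P_\Omega(y)$. For $i=1,\ldots,t$, make a call on $\cN$ at $\hat w_i=\frac{i-1}{i+1}w_{i-1}+\frac{2}{i+1}v_{i-1}$, let $\ell^{(i)}$ be the resulting linearization of $f_\cN$, and set
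$$\psi_i=\psi_{i-1}+\alpha_i(\ell^{(i)}+\Psi),\qquad v_i=\arg\min_\Omega\psi_i,\qquad w_i=\tfrac{i-1}{i+1}w_{i-1}+\tfrac{2}{i+1}v_i.$$
Return the point $w=w_t$ and the affine function $\ell=\Lambda^{-1}\sum_i\alpha_i\ell^{(i)}$.

\medskip
\noindent{\bf Algorithm 1}
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Take $\eps\in(0,1)$, $\nu\in[0,1]$, $r\in[1,2]$ and an integer $J$ with $1\le J\le1/\eps$ and $(r-1)J\le1$. Set
$$\lambda=\frac1{\eps J^2},\qquad b=\Big\lceil\frac1{\eps^2J}\Big\rceil,\qquad L=\Big\lceil\tfrac12\log_2\tfrac1\eps\Big\rceil,$$
$x_0=z_0=0$ and $N^1=b$. If $J=1$, set $u_0=0$ and go to \textbf{S2}.

\item[\textbf{S1}] \textit{Independent samples.} For $j=1,\ldots,J$, set $y_j=\frac{j-1}{j+1}x_{j-1}+\frac2{j+1}z_{j-1}$ and draw a fresh sample $\cN^j$ of size $N^j$. Let $\ell_j$ be the affine function returned by
$$\text{AG}\big(\cN^j,\ \|\cdot-y_j\|^2/(3\lambda),\ y_j,\ 3\lambda,\ \eps/J\big).$$
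Set $N^{j+1}=\lfloor rN^j\rfloor+1$ and
$$x_j=P_\Omega(y_j-\lambda\nabla\ell_j),\qquad g_j=\frac{y_j-x_j}{\lambda},\qquad z_j=z_{j-1}-\frac{\lambda j}{4}g_j.$$
At the end set $u_0=x_J$.

\item[\textbf{S2}] \textit{Nested samples.} For $l=0,\ldots,L-1$, set $\lambda_l=16^{-l}\lambda$ and draw a fresh sample $\cB_l$ of size $b_l=6b\,2^l$. Put
$$\mathcal M_l=\cB_0\cup\ldots\cup\cB_l,\qquad \Psi_l=\sum_{i=0}^l\frac{b_i}{|\mathcal M_l|}\,\frac{\|\cdot-u_i\|^2}{2\lambda_i}.$$
Let $u_{l+1}$ be the point returned by AG$(\mathcal M_l,\Psi_l,u_l,32\lambda_l,2^{-l}\eps)$.

\item[\textbf{S3}] \textit{Output.} Return $\hat x=u_L$.
\end{itemize}

The algorithm obeys \eqref{rule}. Indeed, $b\ge J$ and $r^J\le e$, so induction gives
\begin{equation}\label{sizes}
N^{J+1}\le r^J(b+J)\le6b=|\mathcal M_0|,
\end{equation}
and $|\mathcal M_{l+1}|>2|\mathcal M_l|$. For $J=1$ the sampling is cumulative.

Step S1 is an accelerated inexact proximal point iteration in the spirit of \cite{monteiro}, with a different sample in each subproblem. Our analysis of it shows only that $x_J$ is close to a good point. Step S2 turns this into a bound on $f(\hat x)$. It combines localization \cite{feldman} with recursive regularization \cite{allenzhu}. The earlier quadratic terms are kept in $\Psi_l$ so that the old realizations can stay in the sample.

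\section{Complexity analysis}\label{sec3}

We work with the following normalized class of problems, indexed by $\nu\in[0,1]$.

\begin{assumption}\label{A1}
The set $\Omega$ is the closed unit ball of $\R^n$, the variable $\tilde f(0,\xi)$ is integrable, and $\tilde f(\cdot,\xi)$ is convex and $1$-Lipschitz on $\R^n$ for every $\xi$. If $\nu>0$, it is also differentiable, with
$$\|\nabla\tilde f(x,\xi)-\nabla\tilde f(y,\xi)\|\le2\|x-y\|^\nu\quad\text{for all }x,y\in\R^n.$$
\end{assumption}

Let $W_\nu(\eps,r)$ be the least $W$ with the following property. In every dimension there is a method obeying \eqref{rule} whose cost never exceeds $W$ and which achieves $E(f(\hat x))-f^*\le\eps$ on every problem satisfying A\ref{A1}. Let $W^{\rm cum}_\nu(\eps,r)$ be the same quantity for methods whose sampling is also cumulative. We write $\asymp$ for equality up to positive absolute constant factors.

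\begin{theorem}\label{main}
For all $\nu\in[0,1]$, $r\in[1,2]$ and $0<\eps\le2^{-12}$,
$$W_\nu(\eps,r)\asymp\eps^{-2}+T_\nu(\eps)\big(\eps^{-1}+(r-1)\eps^{-2}\big),\qquad W^{\rm cum}_\nu(\eps,r)\asymp\eps^{-2}\,T_\nu(\eps).$$
In particular, $W_\nu(\eps,1)=O(\eps^{-2})$ as $\eps\to0$ if and only if $\nu\ge1/3$.
\end{theorem}

The proof is completed in Section \ref{sec4}. For the upper bound we need two lemmas, proved in the Appendix. The first follows the estimate sequence argument of \cite{universal}. The second is the stability argument of \cite{bousquet,shalev}.

\begin{lemma}\label{inner}
Suppose that A\ref{A1} holds. The output of Procedure AG satisfies $w\in\Omega$, $\ell\le f_\cN$ and
$$f_\cN(w)+\Psi(w)\le\min_{x\in\Omega}\Big\{\ell(x)+\Psi(x)+\frac{\|x-y\|^2}{2\Lambda}\Big\}+\delta.$$
\end{lemma}

\begin{lemma}\label{stab}
Suppose that A\ref{A1} holds. Fix $y\in\R^n$, $\mu>0$, a sample $\cB$ and a continuous convex function $R$ on $\Omega$. If $p$ minimizes $f_\cB+R+\|\cdot-y\|^2/(2\mu)$ over $\Omega$, then $E\big(f(p)-f_\cB(p)\big)\le2\mu/|\cB|$.
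\end{lemma}

We apply Lemma \ref{stab} to fresh samples, conditionally on everything that happened before they were drawn.

\begin{proposition}\label{upper}
Suppose that A\ref{A1} holds. Then Algorithm 1 satisfies $E(f(\hat x))-f^*\le76\eps$, and its cost is at most $C\eps^{-2}\big(1+T_\nu(\eps)/J\big)$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{One iteration of Step S1.} Let $p_j$ be the exact minimizer of $f_{\cN^j}+\|\cdot-y_j\|^2/(3\lambda)$ over $\Omega$, and define
$$V_j=f(p_j)+\frac{\|p_j-x_j\|^2}{\lambda}-f^*.$$
The point $x_j$ minimizes $\ell_j+\|\cdot-y_j\|^2/(2\lambda)$ over $\Omega$. Its optimality condition gives
\begin{equation}\label{model}
f_{\cN^j}(x)\ge\ell_j(x)\ge\ell_j(x_j)+g_j^T(x-x_j)\qquad\text{for all }x\in\Omega.
\end{equation}
Since $\frac1{3\lambda}+\frac1{6\lambda}=\frac1{2\lambda}$, Lemma \ref{inner} and the minimality of $p_j$ give
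$$f_{\cN^j}(p_j)+\frac{\|p_j-y_j\|^2}{3\lambda}\le\ell_j(x_j)+\frac\lambda2\|g_j\|^2+\frac\eps J.$$
Put $d=p_j-x_j$ and $\Delta=f_{\cN^j}(p_j)-\ell_j(x_j)$. As $p_j-y_j=d-\lambda g_j$, this reads
$$\Delta+\frac{\|d\|^2}{3\lambda}-\frac23g_j^Td\le\frac\lambda6\|g_j\|^2+\frac\eps J.$$
By \eqref{model} we have $g_j^Td\le\Delta$. Hence $\Delta+\|d\|^2/\lambda\le\frac\lambda2\|g_j\|^2+3\eps/J$. Using \eqref{model} again, with $x_j=y_j-\lambda g_j$, we obtain for all $x\in\Omega$
\begin{equation}\label{onestep}
f_{\cN^j}(p_j)+\frac{\|p_j-x_j\|^2}{\lambda}\le f_{\cN^j}(x)+g_j^T(y_j-x)-\frac\lambda2\|g_j\|^2+\frac{3\eps}{J}.
\end{equation}

Lemma \ref{stab} with $\mu=3\lambda/2$ gives $E(f(p_j)-f_{\cN^j}(p_j))\le3\lambda/b\le3\eps/J$. The points $x^*$ and $p_{j-1}$ are determined before $\cN^j$ is drawn, so $f_{\cN^j}$ is unbiased at both. We take these two points for $x$ in \eqref{onestep}, and for the second we use
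$$g_j^T(x_{j-1}-p_{j-1})\le\frac{\|p_{j-1}-x_{j-1}\|^2}{\lambda}+\frac\lambda4\|g_j\|^2.$$
The result is
\begin{align}
E(V_j)&\le E\Big(g_j^T(y_j-x^*)-\frac\lambda4\|g_j\|^2\Big)+\frac{6\eps}J,\label{acc1}\\
E(V_j)&\le E(V_{j-1})+E\Big(g_j^T(y_j-x_{j-1})-\frac\lambda4\|g_j\|^2\Big)+\frac{6\eps}J\qquad(j\ge2).\label{acc2}
\end{align}
No unbiasedness of $g_j$ has been used.

\emph{Summation over Step S1.} Let $a_j=\lambda j/4$ and $A_j=\lambda j(j+1)/8$. Then
$$A_j=A_{j-1}+a_j,\qquad A_jy_j=A_{j-1}x_{j-1}+a_jz_{j-1},\qquad a_j^2/2\le\lambda A_j/4.$$
Multiply \eqref{acc1} by $a_j$ and \eqref{acc2} by $A_{j-1}$ and add, omitting the terms with $A_0=0$. This gives
\begin{align*}
A_jE(V_j)-A_{j-1}E(V_{j-1})&\le E\Big(a_jg_j^T(z_{j-1}-x^*)-\frac{a_j^2}2\|g_j\|^2\Big)+\frac{6\eps A_j}{J}\\
&=\frac12E\big(\|z_{j-1}-x^*\|^2-\|z_j-x^*\|^2\big)+\frac{6\eps A_j}J.
\end{align*}
Therefore $E(V_J)\le1/(2A_J)+6\eps\le10\eps$.

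\emph{Step S2.} Let $q_0=p_J$ if $J>1$, and $q_0=x^*$ if $J=1$. Set $\Phi_{-1}=0$ and
$$\Phi_l=\Phi_{l-1}+b_l\Big(f_{\cB_l}+\frac{\|\cdot-u_l\|^2}{2\lambda_l}\Big)=|\mathcal M_l|\,(f_{\mathcal M_l}+\Psi_l).$$
Let $q_{l+1}$ minimize $\Phi_l$ over $\Omega$, and define
$$D_l=f(q_l)+\frac{\|q_l-u_l\|^2}{2\lambda_l}-f^*.$$
We have $D_0\le V_J$ if $J>1$ and $D_0\le\eps/2$ if $J=1$. In both cases $E(D_0)\le10\eps$.

The inequalities $\Phi_l(q_{l+1})\le\Phi_l(q_l)$ and $\Phi_{l-1}(q_{l+1})\ge\Phi_{l-1}(q_l)$ imply
$$f_{\cB_l}(q_{l+1})+\frac{\|q_{l+1}-u_l\|^2}{2\lambda_l}\le f_{\cB_l}(q_l)+\frac{\|q_l-u_l\|^2}{2\lambda_l}.$$
The objects $q_l$, $u_l$ and $\Phi_{l-1}$ are determined before $\cB_l$ is drawn. Lemma \ref{stab} with $R=\Phi_{l-1}/b_l$ therefore yields
\begin{equation}\label{loc1}
E\Big(f(q_{l+1})+\frac{\|q_{l+1}-u_l\|^2}{2\lambda_l}\Big)-f^*\le E(D_l)+\frac{2\lambda_l}{b_l}.
\end{equation}
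Since $|\mathcal M_l|\le2b_l$, the function $f_{\mathcal M_l}+\Psi_l$ is strongly convex with modulus $1/(2\lambda_l)$. Lemma \ref{inner}, with $q_{l+1}$ on the right-hand side, gives
$$\frac{\|u_{l+1}-q_{l+1}\|^2}{4\lambda_l}\le\frac{\|q_{l+1}-u_l\|^2}{64\lambda_l}+2^{-l}\eps.$$
Multiplying by $32$, and using $\lambda_{l+1}=\lambda_l/16$ and \eqref{loc1}, we get
$$E(D_{l+1})\le E(D_l)+\frac{2\lambda_l}{b_l}+32\cdot2^{-l}\eps.$$
As $\sum_l2\lambda_l/b_l\le\lambda/b\le\eps$, it follows that $E(D_L)\le75\eps$. Finally, $\lambda_L\le\eps^2\lambda\le\eps$ and
$$f(u_L)-f^*\le f(q_L)+\|q_L-u_L\|-f^*\le D_L+\lambda_L/2.$$
This proves the error bound.

\emph{Cost.} Write $T_\nu=T_\nu(\eps)$. We have $\lambda^{1+\nu}(\eps/J)^{\nu-1}=\eps^{-2}J^{-(1+3\nu)}$. By \eqref{tdef}, each iteration of Step S1 makes at most $1+2304\,T_\nu/J$ calls. By \eqref{sizes}, Step S1 costs at most $6b(J+2304\,T_\nu)$.

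In Step S2, the bound $\lambda\le1/\eps$ gives
$$\lambda_l^{1+\nu}(2^{-l}\eps)^{\nu-1}\le\eps^{-2}2^{-l(3+5\nu)}\le\eps^{-2}4^{-l(1+3\nu)}.$$
So iteration $l$ makes at most $1+2^{18}4^{-l}T_\nu$ calls, each of cost at most $12b\,2^l$. Step S2 thus costs at most $12b(2^L+2^{19}T_\nu)$, and $2^L\le2\eps^{-1/2}\le2T_\nu$. The claim follows from $b\le2/(\eps^2J)$.
\end{proof}

\section{Lower bounds}\label{sec4}

Both constructions are hidden by a random rotation, a technique we take from \cite{woodworth,amir}. We use it in the following form.

Let $\mathcal E$ be a fixed $d$-dimensional subspace of $\R^n$, and let $U$ be a uniformly distributed orthogonal matrix. Fix the realizations and the internal randomness of a method, and run it on the functions $x\mapsto\tilde f(U^Tx,\xi)$. Let $x_1,x_2,\ldots$ be the points of its calls followed by its output, at most $Q$ points in all, and put $y_k=U^Tx_k$. Suppose that there are subspaces $\{0\}=\Gamma_0\subseteq\Gamma_1\subseteq\ldots\subseteq\mathcal E$ such that the $k$-th answer consists of real numbers and of vectors $Ug$ with $g\in\Gamma_k+\operatorname{span}\{y_k\}$. Suppose also that these numbers, the vectors $g$ and the subspace $\Gamma_k$ are determined by $y_1,\ldots,y_k$ and $\cN_1,\ldots,\cN_k$.

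\begin{lemma}\label{hide}
Let $\delta\in(0,1]$ and $n\ge d+Q+16Qd/\delta^2$. With probability at least $7/8$,
\begin{equation}\label{orth}
|\psi^Ty_k|\le\delta\|\psi\|\|y_k\|\quad\text{for all $k$ and all $\psi\in\mathcal E$ with $\psi\perp\Gamma_{k-1}$.}
\end{equation}
\end{lemma}

The proof is in the Appendix. In each application we show that \eqref{orth} forces an error of at least $2\eps$. By Fubini's theorem, there is then a fixed $U$ for which the expected error is at least $7\eps/4>\eps$.

Given an integer $s$, we say that call $k$ is \emph{late} if $|\cN_1\cup\ldots\cup\cN_k|>s$. The next result does not assume any sampling rule.

\begin{proposition}\label{late}
Let $\nu\in[0,1]$, $0<\eps\le2^{-12}$, $1\le s\le(2^{12}\eps)^{-2}$ and
$$T=\big\lfloor(2^{12}\eps)^{-2/(1+3\nu)}\big\rfloor.$$
For every $Q$ there is a dimension $n$, bounded by a polynomial in $Q$ and $1/\eps$, with the following property. If a method in $\R^n$ always makes fewer than $Q$ calls, fewer than $T$ of them late, then $E(f(\hat x))-f^*>\eps$ on some differentiable problem satisfying A\ref{A1}. This holds even if each call reveals the value and the gradient of every term in the sample.
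\end{proposition}

\begin{proof}
The hard part of the problem is a smoothed maximum of shifted linear functions, as in \cite{NY,guzman}. We cover it by another function $h_0$, which dominates the maximum until the method has found a certain direction $c$. The gradient of $h_0$ has a component of order $\eps$ along $c$, and the noise conceals this component until more than $s$ realizations have been used.

\emph{Construction.} Take $m=2s$; the argument uses only $m\ge2s$. Let $c$, $e_1,\ldots,e_T$, $w_1,\ldots,w_m$ be orthonormal vectors spanning $\mathcal E$, and put $\tilde w_i=w_i-\frac1m\sum_{l}w_l$. Set
$$a=\frac1{8\sqrt T},\qquad\chi=\frac a{8T},\qquad\delta=\frac\chi{20},\qquad\beta=\frac{4\eps}a,\qquad\rho(y)=\sqrt{1+\|y\|^2},$$
and choose $n$ as in Lemma \ref{hide}. Define $h=(h_{-1},h_0,\ldots,h_T)$ by
\begin{align*}
h_{-1}(y)&=a\big(\rho(y)/2-1\big),\\
h_0(y)&=a\big(1+\rho(y)-4c^Ty\big),\\
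h_j(y)&=a-2j\chi-e_j^Ty,\qquad j=1,\ldots,T.
\end{align*}
With $\pi$ ranging over the probability vectors in $\R^{T+2}$, let
$$F(y)=\max_\pi\Big\{\pi^Th(y)-\frac\chi2\|\pi\|^2\Big\},\qquad\tilde f(y,\xi)=\beta F(y)+\frac12\tilde w_\xi^Ty.$$
Here $\xi$ is uniform on $\{1,\ldots,m\}$, so $f=\beta F$.

The function $F$ is convex, and $\max_jh_j-\chi/2\le F\le\max_jh_j$. The maximizer $\pi(y)$ is the projection of $h(y)/\chi$ onto the simplex, and $\nabla F=\sum_j\pi_j\nabla h_j$. The projection has the form $\pi_j=\max\{0,h_j/\chi-\vartheta\}$ for a scalar $\vartheta$, and no entry exceeds one. Therefore
\begin{equation}\label{sparse}
h_i(y)-h_j(y)\ge\chi\ \text{ for some $i$}\quad\Longrightarrow\quad\pi_j(y)=0.
\end{equation}

\emph{Verification of A\ref{A1}.} We have $\|\nabla h_{-1}\|\le1/16$, $\|\nabla h_0\|\le5/8$ and $\|\nabla h_j\|=1$ for $j\ge1$, so $F$ is $1$-Lipschitz. Since the $e_j$ are orthonormal, the Jacobian of $h$ has norm at most $\sqrt2$. Every $\nabla h_j$ is $a$-Lipschitz. Hence $\nabla F$ is Lipschitz with constant $2/\chi+a\le3/\chi$, and
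$$\|\nabla F(y)-\nabla F(y')\|\le\min\{2,\,3\|y-y'\|/\chi\}\le3\chi^{-\nu}\|y-y'\|^\nu.$$
By the choice of $T$,
$$\beta\le\beta\chi^{-\nu}=32\cdot64^\nu\,\eps\,T^{(1+3\nu)/2}\le\tfrac12.$$
Together with $\|\tilde w_i\|\le1$, this proves A\ref{A1}. All components of $h$ are negative at the point $\frac34c+a\sum_je_j\in\Omega$, so $f^*\le0$.

We apply Lemma \ref{hide}, with $\Gamma_k$ spanned by $\Gamma_{k-1}$ and the vectors
\begin{equation}\label{gam}
\frac12\tilde w_{\xi_i}-16\eps\,\pi_0(y_k)\,c-\beta\sum_{j=1}^T\pi_j(y_k)e_j,\qquad i\in\cN_k.
\end{equation}
Each of them differs from $\nabla\tilde f(y_k,\xi_i)$ by a multiple of $y_k$. From now on assume \eqref{orth}.

\emph{Calls that are not late.} These calls form an initial segment of the run and use at most $s$ realizations. Choose $I\subseteq\{1,\ldots,m\}$ with $|I|=s$ that contains the values of these realizations. We claim that, throughout this segment,
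\begin{equation}\label{early}
\Gamma_k\subseteq\operatorname{span}\{\tilde w_i-32\eps c:\ i\in I\}.
\end{equation}
Suppose that this holds for $k-1$. The vector
$$\psi=c+\frac{32\eps}{1-s/m}\sum_{i\in I}w_i$$
is orthogonal to the right-hand side of \eqref{early}, and $\|\psi-c\|\le64\eps\sqrt s\le1/64$. By \eqref{orth},
$$c^Ty_k\le(2\delta+1/64)\|y_k\|\le\|y_k\|/8,\qquad\text{so}\qquad h_0(y_k)\ge a\big(1+\rho(y_k)/2\big).$$
Thus $h_0(y_k)-h_{-1}(y_k)\ge2a$. Every $e_j$ is orthogonal to $\Gamma_{k-1}$, so for $j\ge1$
$$h_j(y_k)\le a+\delta\|y_k\|\le a\big(1+\rho(y_k)/4\big)\le h_0(y_k)-a/4.$$
Since $\chi\le a/8$, \eqref{sparse} gives $\pi_0(y_k)=1$. Now \eqref{gam} proves \eqref{early} for $k$.

\emph{Late calls.} We claim that after $t$ late calls the current subspace is orthogonal to all $e_j$ with $j>t$. For $t=0$ this follows from \eqref{early}. Suppose that it holds for $t$, let $k$ be the next call, and let $j\ge t+2$. If $\|y_k\|\le10$, then \eqref{orth} gives
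$$h_{t+1}(y_k)-h_j(y_k)\ge2\chi-20\delta=\chi.$$
If $\|y_k\|>10$, then
$$h_{-1}(y_k)-h_j(y_k)\ge a\big(\|y_k\|/4-2\big)\ge\chi.$$
In both cases $\pi_j(y_k)=0$ by \eqref{sparse}, which proves the claim for $t+1$.

There are fewer than $T$ late calls, so $e_T$ is orthogonal to the final subspace. For $\hat y=U^T\hat x\in\Omega$ we obtain
$$F(\hat y)\ge h_T(\hat y)-\chi/2\ge a-2T\chi-\delta-\chi/2\ge a/2.$$
The error is therefore at least $\beta a/2=2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bounds, apply Proposition \ref{upper} with $\eps'=\eps/76$ in place of $\eps$. The largest admissible $J$ satisfies $1/J\le2\max\{\eps',r-1\}$, which gives the bound on $W_\nu$. The choice $J=1$ gives the bound on $W_\nu^{\rm cum}$.

For the lower bounds, take $s=\lfloor(2^{12}\eps)^{-2}\rfloor$ and $T$ as in Proposition \ref{late}. Then $s\ge2^{-25}\eps^{-2}$ and $T\ge2^{-25}T_\nu(\eps)$. Under \eqref{rule}, the distinct samples used up to call $k$ have distinct sizes, all at most $N_k$. These sizes sum to at most $N_k^2$ and, if $r>1$, to at most $N_kr/(r-1)$. Hence every late call satisfies
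\begin{equation}\label{price}
N_k\ge\underline N:=\max\{\sqrt s,\ (r-1)s/2\}.
\end{equation}
A run with a late call also costs more than $s$. So a method whose cost is always less than $\max\{s,T\underline N\}$ makes fewer than $T$ late calls. It fails by Proposition \ref{late} with $Q=Ts$. This proves the lower bound on $W_\nu$. With cumulative sampling every late call costs more than $s$, which gives $W_\nu^{\rm cum}\ge Ts$.
\end{proof}

{\bf Remark (finite sums).} The proof of Proposition \ref{late} works for every fixed sequence of realizations, so it also applies to the finite sum of the $m$ functions $\tilde f(\cdot,i)$. Let the number of terms satisfy $2\le m\le(2^{12}\eps)^{-2}$, and take $s=\lfloor m/2\rfloor$. Then a method with growing nested samples, or with a fixed growth factor $r>1$ capped at the full sample, has worst-case cost of order at least $m\,T_\nu(\eps)$. Procedure AG on the full sample, with $\Psi=0$, $y=0$, $\Lambda=1/\eps$ and $\delta=\eps/2$, attains this order. In this range, such sampling improves the worst-case cost of the full sample strategy by at most a constant factor.

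\medskip
In the problem just constructed, a method could find $c$ with one large sample and then finish on a small one. This suggests relaxing \eqref{rule} in one of two ways.
\begin{itemize}
\item[(R1)] The sampling is cumulative, but $N_k$ may rise and fall arbitrarily.
\item[(R2)] Successive \emph{new} samples grow as in \eqref{rule}, but any earlier sample may be used again at any time.
\end{itemize}
We show that neither helps for nonsmooth problems, as long as the method must work with an arbitrary subgradient of the SAA function.

For $\tau\ge0$, a \emph{$\tau$-oracle} returns $f_\cN(x)$ and a vector $g$ such that
$$f_\cN(x')\ge f_\cN(x)+g^T(x'-x)-\tau\|x\|\qquad\text{for all }x'\in\R^n.$$
The case $\tau=0$ is the oracle of Section \ref{sec2}. A method is of \emph{linear-span} type if every point at which it makes a call, and its output, lie in the span of the vectors received earlier. Algorithm 1 is of this type, and so is AN-SPS on the ball with $x_0=0$.

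\begin{theorem}\label{recall}
Let $\nu=0$, $r\in[1,2]$ and $0<\eps\le2^{-12}$. Consider either linear-span methods with $\tau=0$, or all randomized methods with a given $\tau>0$. Suppose that expected accuracy $\eps$ is required in every dimension, for every problem satisfying A\ref{A1} and every $\tau$-oracle. Then the worst-case cost is at least
$$\underline c\,\eps^{-4}\ \text{ under (R1)},\qquad\underline c\,\big(\eps^{-3}+(r-1)\eps^{-4}\big)\ \text{ under (R2)},$$
where $\underline c>0$ is an absolute constant. Algorithm 1 attains both orders if $\tau$ is small enough in terms of $\eps$.
\end{theorem}

\begin{proof}
We use coordinates that are absent from a whole sample, as in \cite{shalev,amir}, and a sample-dependent choice of subgradients, as in \cite{livni}. Let $s=\lfloor(2^{12}\eps)^{-2}\rfloor$, and say that a call is \emph{expensive} if its sample contains an index larger than $s$. An expensive call costs more than $s$ under (R1). It costs at least $\underline N$ under (R2), by the argument leading to \eqref{price}. So it suffices to show that a method fails if it makes a bounded number of calls, fewer than $s$ of them expensive.

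\emph{Construction.} Let $m=2s$ and let $\xi$ be uniform on $\{1,\ldots,m\}$. Let $\mathcal E$ be spanned by orthonormal vectors $c$, $w_1,\ldots,w_m$ and $e_{K,j}$, where $K$ ranges over the $s$-element subsets of $\{1,\ldots,m\}$ and $1\le j\le s$. With $\tilde w_i$ as before, put
$$\tilde f(y,\xi)=\frac13\Big((\tilde w_\xi-12\eps c)^Ty+\max\Big\{0,\ \max_{K\not\ni\xi,\ j}e_{K,j}^Ty\Big\}\Big).$$
Assumption A\ref{A1} holds with $\nu=0$. Moreover, $f(y)\ge-4\eps\,c^Ty$ and $f(c)=-4\eps$.

Let $I$ be the first $s$-element set, in a fixed order, that contains $\xi_1,\ldots,\xi_s$. For each term of the sample, the oracle has a preferred piece of the maximum. For $\xi\in I$ it is the zero piece. For $\xi\notin I$ it is $e_{I,j(y)}^Ty$, where $j(y)$ is the smallest maximizer of $e_{I,j}^Ty$. The oracle uses the preferred piece if it is within $\tau\|y\|$ of the maximum, and the first maximizing piece otherwise. It returns the average of the resulting gradients.

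This is a $\tau$-oracle. It does not use future realizations, because the zero piece is preferred for every term of a call that is not expensive. Under (R1) its answer depends only on the point and the current sample.

Let $\Gamma_k$ be spanned by the individual gradients used in the first $k$ calls. For $\tau>0$, apply Lemma \ref{hide} with $\delta=\min\{\tau/2,1/8\}$ and assume \eqref{orth}. For a linear-span method no rotation is needed, and \eqref{orth} holds with $\delta=0$.

\emph{The subspace reached.} We claim that after $t$ expensive calls the current subspace lies in the span of the vectors
\begin{equation}\label{gens}
\tilde w_i-12\eps c\quad(i\in I),\qquad\tilde w_i-12\eps c+e_{I,j}\quad(i\notin I,\ j\in H),
\end{equation}
for some set $H$ with $|H|\le t$. Assume this before a call at $y$. By \eqref{orth}, $|e_{K,j}^Ty|\le\delta\|y\|$ unless $K=I$ and $j\in H$.

A term with $\xi\in I$ has no piece with $K=I$, so its zero piece is within $\delta\|y\|$ of the maximum. For $\xi\notin I$, the preferred piece is at least $-\delta\|y\|$ because $|H|<s$. The zero piece and all pieces with $K\ne I$ are at most $\delta\|y\|$, so the preferred piece is within $2\delta\|y\|$ of the maximum. Thus the preferred pieces are used. Only an expensive call can contain a term with $\xi\notin I$, and it adds at most the index $j(y)$ to $H$. The claim follows.

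The inner product of $\sum_{l\in I}w_l$ with $\tilde w_i$ equals $1/2$ for $i\in I$ and $-1/2$ for $i\notin I$. Hence all vectors in \eqref{gens} are orthogonal to
$$\psi=c+24\eps\sum_{l\in I}w_l+24\eps\sum_{j=1}^se_{I,j}.$$
Since $\|\psi-c\|=24\eps\sqrt{2s}\le1/4$, \eqref{orth} gives $c^T\hat y\le2\delta+1/4\le1/2$ at the output. The error is at least $2\eps$, which proves the lower bounds.

For the upper bounds, subtract $\tau$ from every linearization in Procedure AG. As shown in the Appendix, Lemma \ref{inner} remains valid for small enough $\tau$. The proof of Proposition \ref{upper} uses the oracle only through that lemma.
\end{proof}

\section{Conclusions}\label{sec5}

The rule that a sample can change only by growing has a price that no choice of direction, spectral coefficient or line search can remove. For general nonsmooth convex problems in high dimension, the best possible cost is of order $\eps^{-4}$ with cumulative samples or with a fixed growth factor. Giving up both lowers it to $\eps^{-3}$, and no further. With fresh samples and slow growth, the price disappears exactly when the gradients are H\"older continuous with exponent at least $1/3$.

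These are worst-case statements. They do not exclude better costs in fixed dimension or for structured problems such as the hinge loss, and they are consistent with the savings observed in \cite{ansps}. Theorem \ref{recall}, unlike Theorem \ref{main}, relies on the freedom in the choice of the subgradient. We have not determined the cost under (R1) or (R2) when each term has a fixed subgradient selection depending only on $x$ and $\xi$.

\section{Appendix}\label{sec6}

{\bf Proof of Lemma \ref{inner}.}
\begin{proof}
Write $\phi=f_\cN$ and $S_i=\alpha_1+\ldots+\alpha_i=\Lambda i(i+1)/(t(t+1))$. Then $S_t=\Lambda$ and $\alpha_i/S_i=2/(i+1)$. The points $v_i,w_i,\hat w_i$ lie in $\Omega$, and $\ell\le\phi$ by convexity. Put $\sigma=\sqrt{\Lambda\delta/t}$. We prove by induction that
\begin{equation}\label{est}
S_i(\phi+\Psi)(w_i)\le\psi_i(v_i)+i\sigma^2/2.
\end{equation}
This is clear for $i=0$. Let $\eta=\|v_i-v_{i-1}\|$. We use, in turn, the $1$-strong convexity of $\psi_{i-1}$, the induction hypothesis with $\ell^{(i)}\le\phi$, and the convexity of $\ell^{(i)}+\Psi$:
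\begin{align*}
\psi_i(v_i)&\ge\psi_{i-1}(v_{i-1})+\frac{\eta^2}2+\alpha_i(\ell^{(i)}+\Psi)(v_i)\\
&\ge S_{i-1}(\ell^{(i)}+\Psi)(w_{i-1})+\alpha_i(\ell^{(i)}+\Psi)(v_i)+\frac{\eta^2}2-\frac{(i-1)\sigma^2}2\\
&\ge S_i(\ell^{(i)}+\Psi)(w_i)+\frac{\eta^2}2-\frac{(i-1)\sigma^2}2.
\end{align*}
By A\ref{A1}, $\phi(w_i)-\ell^{(i)}(w_i)\le2\|w_i-\hat w_i\|^{1+\nu}$, also for $\nu=0$. Since $\|w_i-\hat w_i\|=2\eta/(i+1)$,
$$S_i\big(\phi(w_i)-\ell^{(i)}(w_i)\big)\le\frac{8\Lambda}{t^{1+\nu}}\,\eta^{1+\nu}\le\frac12\sigma^{1-\nu}\eta^{1+\nu}\le\frac{\sigma^2+\eta^2}2.$$
The middle inequality follows from $t^{1+3\nu}\ge256\Lambda^{1+\nu}\delta^{\nu-1}$. This proves \eqref{est}. Taking $i=t$ and dividing by $\Lambda$ gives the lemma, with $\delta/2$ in place of $\delta$.

Now let $\nu=0$ and let the answers come from a $\tau$-oracle. After subtracting $\tau$, each $\ell^{(i)}$ is a minorant of $\phi$ on $\R^n$, so its slope has norm at most one. Hence $\phi(w_i)-\ell^{(i)}(w_i)\le2\|w_i-\hat w_i\|+\tau$. The final error increases by at most $t\tau$, and the lemma still holds if $\tau\le\delta/(2t)$.
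\end{proof}

{\bf Proof of Lemma \ref{stab}.}
\begin{proof}
For $i\in\cB$, let $p^{(i)}$ be the minimizer obtained when $\xi_i$ is replaced by an independent copy. The two objectives are strongly convex with modulus $1/\mu$, and their difference is $(2/|\cB|)$-Lipschitz. Adding the quadratic growth inequalities at the two minimizers gives
$$\frac{\|p-p^{(i)}\|^2}{\mu}\le\frac{2}{|\cB|}\|p-p^{(i)}\|.$$
The point $p^{(i)}$ is independent of $\xi_i$ and has the same distribution as $p$. Therefore
$$E(f(p))=E(\tilde f(p^{(i)},\xi_i))\le E(\tilde f(p,\xi_i))+2\mu/|\cB|.$$
Averaging over $i\in\cB$ completes the proof.
\end{proof}

{\bf Proof of Lemma \ref{hide}.}
\begin{proof}
Let $\mathcal V_k=\Gamma_k+\operatorname{span}\{y_1,\ldots,y_k\}$. We reveal $U$ gradually. At step $k$ we first reveal $U^Tx_k$ and then the restriction of $U$ to $\Gamma_k$. The information revealed determines the answers, and hence the next point and sample. Each revelation evaluates $U$ or $U^T$ at vectors determined by the preceding ones. By invariance of the uniform distribution, after step $k-1$ the matrix $U$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $\mathcal V_{k-1}$.

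Let $\omega_k$ be the normalized component of $y_k$ orthogonal to $\mathcal V_{k-1}$. Put $\omega_k=0$ if this component vanishes or the run has ended. A nonzero $\omega_k$ is conditionally uniform on the unit sphere of $\mathcal V_{k-1}^\perp$, a space of dimension at least $n-d-Q$. If $P$ is the orthogonal projection onto $\mathcal E$, then $E(\|P\omega_k\|^2)\le d/(n-d-Q)$. By Markov's inequality, with probability at least $7/8$,
$$\sum_{k\le Q}\|P\omega_k\|^2\le\delta^2/2.$$

Assume that this event occurs. The nonzero $\omega_k$ are orthonormal, so $\|P\omega\|^2\le\frac{\delta^2}2\|\omega\|^2$ for every $\omega$ in their span. By induction on $k$, we can write $y_k=\gamma+\omega$ with $\gamma\in\Gamma_{k-1}$ and $\omega\in\operatorname{span}\{\omega_1,\ldots,\omega_k\}$. Since $\gamma\in\mathcal E$,
$$\|y_k\|^2\ge\|\omega-P\omega\|^2\ge\|\omega\|^2/2.$$
For $\psi\in\mathcal E$ orthogonal to $\Gamma_{k-1}$, we conclude that $|\psi^Ty_k|=|\psi^TP\omega|\le\delta\|\psi\|\|y_k\|$.
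\end{proof}

\end{document}
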